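# Identifiability of additive noise models from subsampled time series

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate time series evolves as $X_{t+1}=f(X_t)+N_{t+1}$, but only every $k$th value is recorded. The mechanism $f$ is known to be recoverable from such data, under suitable conditions, if it is linear and the noise is non-Gaussian. We treat nonlinear mechanisms. For every causal graph with self-loops, with or without further feedback, an open and dense set of saturating mechanisms is identifiable among all bounded ones, together with the noise distribution and the unknown rate $k$. The mechanism need not be invertible, the noise may be Gaussian, and faithfulness is not assumed. For Gaussian errors with equal variances we also treat unbounded mechanisms. In particular, the graph and the sampling rate of a generic vector autoregression of this kind are identifiable. We give a consistent estimator of the mechanism, the graph and the rate.

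## 1 Introduction

### 1.1 Additive noise models and subsampling

An additive noise model for a time series in $\mathbb R^p$ is specified by

$$X_{t+1}=f(X_t)+N_{t+1}\qquad(t=0,1,\ldots),\tag{1}$$

where the mechanism $f:\mathbb R^p\to\mathbb R^p$ is continuous and the noise vectors have a common law $\rho$ and are independent of each other and of $X_0$ (Hoyer et al., 2009; Peters et al., 2013). Its graph has an edge $j\to i$ whenever $f_i$ depends on its $j$th argument. Cycles and self-loops are allowed.

Measurements are often slower than the system being measured. We then see only $X_0,X_k,X_{2k},\ldots$, for a rate $k\geq1$ that is itself unknown. We call the triple $(f,\rho,k)$ a model. Two models are *equivalent* if their recorded chains have the same transition kernel. Adding a constant to $f$ and subtracting it from the noise changes nothing, and we call this operation a *shift*.

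### 1.2 Identifiability from the recorded chain

Does the recorded chain determine the model? Without restrictions it does not. In a linear model, regression recovers only the $k$th power of the coefficient matrix, and in the Gaussian case several roots of this power can fit equally well (Palm and Nijman, 1984; Gong et al., 2015). The continuous-time counterpart is known as aliasing (Phillips, 1973; Hansen and Sargent, 1983).

Three kinds of positive result are available. (i) For linear mechanisms with non-Gaussian noise and a given rate, Gong et al. (2015) identify the coefficients through independent component analysis, under further conditions. Tank et al. (2019) extend this to instantaneous effects and mixed frequencies. (ii) Conditional independences determine a class of compatible graphs, which may be large (Danks and Plis, 2013; Plis et al., 2015; Hyttinen et al., 2016). (iii) Liu et al. (2023) recover the graph nonparametrically from proxy variables, assuming self-loops and faithfulness. They do not recover the mechanism or the rate.

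To our knowledge, it has remained open whether a nonlinear mechanism is identifiable. Independent component analysis does not apply, because the unrecorded shocks pass through $f$ and the recorded chain no longer has additive noise. We show that, under mild conditions, equivalent models can differ only by a symmetry, and that a typical bounded mechanism has no symmetry.

### 1.3 Consequences for causal inference

If (1) describes the data generating process, then $f$ and $\rho$ determine the effect of an intervention at any time, including times between two measurements. Our results therefore identify the size and the delay of causal effects, as well as the graph. We assume that all components are recorded and that none acts on another instantaneously.

## 2 Identifiability of the mechanism, the noise and the rate

Markov kernels are composed from left to right. A kernel $P$ sends a function $\varphi$ to $P\varphi$ and a measure $m$ to $mP$. Let $T_f(x,\cdot)$ be the point mass at $f(x)$, so that $T_f\varphi=\varphi\circ f$ and $mT_f$ is the image of $m$ under $f$. Let $G(u,\cdot)$ be the law of $u+N_1$, and put

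$$P=T_fG,\qquad R=P^k,\qquad K=(GT_f)^k=GP^{k-1}T_f .$$

Then $R$ is the kernel of the recorded chain and $K$ is that of the denoised chain $f(X_0),f(X_k),\ldots$. Write $\Omega$ for the closure of $f(\mathbb R^p)$. For a second model $(g,\rho',l)$ we write $G'$ for the noise kernel and $Q=T_gG'$. Equivalence means $P^k=Q^l$.

A *symmetry* of the model is an injective Borel map $s:f(\mathbb R^p)\to\Omega$ such that

$$K\{s(u),\cdot\}=K(u,\cdot)T_s\qquad\{u\in f(\mathbb R^p)\}.\tag{2}$$

The noise is *regular* if its characteristic function has no real zeros and it has a positive density, also written $\rho$, that extends holomorphically to a tube $\{x+i\eta:|\eta|<\eta_0\}$ with $\sup_{|\eta|<\eta_0}\int|\rho(x+i\eta)|\,dx<\infty$. Examples are nonsingular Gaussian laws and products of logistic, Student or Cauchy laws.

The model is *nondegenerate* if $f(\mathbb R^p)$ has an interior point and $u\mapsto K(u,\cdot)$ is injective on $\Omega$. A mechanism is *stable* if $\|f(x)\|\le\theta\|x\|+C$ for some norm, some $\theta<1$ and some $C$.

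**Theorem 1.** *Let $(f,\rho,k)$ be nondegenerate with regular noise, and let $(g,\rho',l)$ be equivalent to it. Assume one of the following.*

*(i) Both mechanisms are bounded. The law $\rho'$ and the rate $l$ are arbitrary.*

*(ii) Both mechanisms are stable, $\rho=\mathcal N(0,\sigma^2I)$, $\rho'=\mathcal N(0,\sigma'^2I)$ and $l=k$. Moreover, $R$ has a nonconstant continuous eigenfunction of at most exponential growth with a nonzero, possibly complex, eigenvalue.*

*Then, after a shift, $\rho'=\rho$ and $g=s\circ f$ for a symmetry $s$. If the identity is the only symmetry, then $g=f$ and $l=k$.*

The next theorem is our main result. A graph $\mathcal G$ has a *cycle cover* if there is a permutation $\tau$ such that $\tau(i)\to i$ is an edge for every $i$. This holds whenever every vertex has a self-loop. Let $\mathcal C^r_{\mathcal G}$ be the Banach space of $C^r$ maps $F:[-1,1]^p\to\mathbb R^p$ in which $F_i$ depends only on the parents of $i$. The function $\tanh$ acts on vectors componentwise.

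**Theorem 2.** *Let $\mathcal G$ have a cycle cover, let $\rho$ be regular, and let $k,r\ge1$ be integers. There is a subset of $\mathcal C^r_{\mathcal G}$, dense in the $C^r$ norm and open even in the supremum norm, whose elements $F$ have the following property. Every model with a bounded mechanism that is equivalent to $(F\circ\tanh,\rho,k)$ equals it up to a shift. No restriction is placed on the graph, the noise law or the rate of the competing model.*

For mechanisms with an invertible linear part, equal error variances lead to an explicit answer.

**Theorem 3.** *Let $f(x)=Ax+h(x)$ and $g(x)=A'x+h'(x)$ with $h$ and $h'$ bounded, and let $\rho=\mathcal N(0,\sigma^2I)$ and $\rho'=\mathcal N(0,\sigma'^2I)$ with $\sigma,\sigma'>0$. Suppose that $A^k$ has $p$ distinct eigenvalues, all of modulus in $(0,1)$, and that $A$ is not a multiple of an orthogonal matrix. Then $(f,\rho,k)$ and $(g,\rho',l)$ are equivalent if and only if $l=k$, $\sigma'=\sigma$ and $g=s\circ f$, where $s$ is a Euclidean isometry satisfying $s\circ f=f\circ s$ and $s^k=\mathrm{id}$.*

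**Remark 1.** The proof of Theorem 1 first identifies the noise. In case (i) this rests on the zeros of entire Fourier transforms; Gassiat et al. (2022) use related analytic arguments for deconvolution with unknown noise. In case (ii) we compare the two models through the variance that is lost by conditioning, a device used by Peters and Bühlmann (2014) for acyclic models with equal error variances. The noisier model loses more variance on an eigenspace of $R$, although both one-step kernels have the same absolute determinant there.

Once the noise is known, we use the fact that every candidate one-step kernel commutes with $R$. Hansen and Scheinkman (1995) exploit the corresponding fact for generators. Theorem 2 is then proved by removing all symmetries through small changes of coordinates, applied componentwise before and after $F$. Such changes preserve the graph.

**Remark 2.** An exceptional set is unavoidable in Theorem 2. With independent and identically distributed noise components and $k=2$, the mechanisms $\{\varphi(x_1),\varphi(x_2)\}$ and $\{\varphi(x_2),\varphi(x_1)\}$ give equivalent models with different graphs. Some condition on the graph is also needed: if there are no cycles and no self-loops, $P^k$ is the same for all $k\ge p$. We do not claim that a cycle cover is necessary, and Theorem 2 makes no claim about unbounded competitors.

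**Remark 3.** With regular noise, every injective mechanism gives a nondegenerate model. It even suffices that $f$ be injective on some nonempty open set $U$ with $f^{-1}\{f(U)\}=U$; see Lemma 1.

**Remark 4.** In Theorem 3 the linear part of $s$ is orthogonal and commutes with $A$, hence also with $A^{\top}$. If $A$ is diagonal, as in a recurrent network with distinct leak rates, it is a diagonal sign matrix. The graph is then identifiable for every $h$.

Now let $h=0$ and $p\geq2$, and fix a graph with all self-loops. Almost every stable $A$ with this graph satisfies the assumptions of Theorem 3, since they fail only on an algebraic set and hold for suitable diagonal matrices. For almost every $A$, moreover, a matrix commuting with $A$ and $A^\top$ is diagonal and constant on each connected component. To see this, take $A=D+\epsilon E$, where $D$ is diagonal with distinct entries and $E-E^\top$ is nonzero exactly on the skeleton. Such a matrix commutes with $D+\epsilon E$ and with $E-E^\top$. At $\epsilon=0$ these linear equations have only the stated solutions, so the same is true for small $\epsilon$. Since rank drops only on an algebraic set, the assertion follows.

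A generic Gaussian autoregression with equal error variances thus has an identifiable graph, variance and rate. Its coefficients are unique for odd $k$, and unique up to one sign per component for even $k$. Multiples of orthogonal matrices have to be excluded: they have cube roots of the same form, which give equivalent models with rate $3k$.

## 3 Penalized minimum distance estimator

Suppose that we record $Z_t=X_{tk}$ $(t=0,\ldots,n)$. Fix $M$, and let $\Theta$ consist of all models $\vartheta=(g,\rho',l)$ such that $g$ is bounded by $M$ and $M$-Lipschitz, and $\rho'$ has mean zero and second moment at most $M$. The rate is not bounded. Let $R_\vartheta$ be the recorded kernel, and let $\kappa(\vartheta)$ be $l$ plus the number of edges.

Let $(\varphi_j,\psi_j)_{j\ge1}$ enumerate all pairs of sines and cosines with rational frequency vectors. Define

$$\Delta_n(\vartheta)=\sum_{j\ge1}2^{-j}\Big|\frac1n\sum_{t=1}^n\varphi_j(Z_{t-1})\{\psi_j(Z_t)-R_\vartheta\psi_j(Z_{t-1})\}\Big|,$$

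and let $\hat\vartheta_n$ minimize $\Delta_n(\vartheta)+n^{-1/4}\kappa(\vartheta)$ over $\Theta$.

**Proposition 1.** *Suppose that the true model belongs to $\Theta$, has regular noise, is nondegenerate and has no symmetry other than the identity. Then, almost surely, the estimated mechanism converges to $f$ locally uniformly, the estimated noise law converges weakly to $\rho$, and the estimated graph and rate are correct for all large $n$.*

The last two assumptions hold on the open and dense set constructed for Theorem 2. No lower bound on the strength of the edges is required. We do not address rates of convergence or the cost of the minimization.

## Appendix

### Some lemmata

The noise $\rho$ is regular throughout, and analytic means real analytic. We call $f$ *separating* if $mT_f\neq0$ for every nonzero finite signed measure $m$ with an analytic density on $\mathbb R^p$.

**Lemma 1.**

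*(a) For bounded measurable $\varphi$, the function $G\varphi$ is analytic, and each of its derivatives is bounded by a constant multiple of $\sup|\varphi|$.*

*(b) For a nonzero finite signed measure $m$, the measure $mG$ has a nonzero analytic density, which is positive if $m$ is positive.*

*(c) If $f(\mathbb R^p)$ has an interior point, then $P$ is injective on bounded continuous functions.*

*(d) If $f$ is separating, then $u\mapsto K(u,\cdot)$ is injective on $\mathbb R^p$ and none of its directional derivatives vanishes.*

*(e) A mechanism as in Remark 3 is separating, and its range has an interior point.*

**Proof.** By the mean value property, the function $x\mapsto\sup\{|\rho(x+z)|:z\in\mathbb C^p,\ |z|\le\eta_0/2\}$ is bounded and integrable. This gives (a) and the analyticity in (b). The rest of (b) holds because $\rho$ is positive and its Fourier transform has no zeros.

If $P\varphi=0$, then $G\varphi$ vanishes on an open set and hence everywhere. By Wiener's Tauberian theorem the translates of $\rho$ span a dense subspace of $L^1$, so $\varphi=0$. This is (c).

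Differences and directional derivatives of $u\mapsto G(u,\cdot)$ have analytic densities. They are nonzero, because an integrable density is not invariant under any nonzero translation. Applying $T_f$ and $G$ alternately keeps them nonzero, which proves (d).

For (e), $mT_f=0$ implies $m(S)=mT_f\{f(S)\}=0$ for every compact $S\subset U$, so $m=0$ by analyticity. The set $f(U)$ is open by invariance of domain. $\square$

In the next two lemmata, $(f_n)$ is a uniformly bounded sequence of mechanisms that converges locally uniformly to $f$. The noise and the rate are fixed, and $K_n$ and $\Omega_n$ belong to $f_n$. Let $B$ be a closed ball containing $\Omega$ and every $\Omega_n$ in its interior. Dominated convergence and Lemma 1(a), applied $k$ times, show that

$$K_n\varphi_n\to K\varphi\ \text{ in }C^1(B)\quad\text{whenever }\varphi_n\to\varphi\text{ in }C(B).\tag{3}$$

**Lemma 2.** *Let $f$ be separating. There is a constant $C$ such that, for all large $n$, the map $u\mapsto K_n(u,\cdot)$ is injective on $\Omega_n$ and every symmetry $s$ for $f_n$ has the following properties.*

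*(a) It extends to a map $\Omega_n\to\Omega_n$ with $C^{-1}|u-u'|\le|s(u)-s(u')|\le C|u-u'|$, and all its powers are symmetries.*

*(b) In the interior of $\Omega_n$ it is analytic, with invertible derivative and with second derivatives bounded by $C$.*

*(c) If it is the identity on an open ball contained in $\Omega_n$, then it is the identity.*

**Proof.** By Lemma 1(d) and compactness, there is a finite vector $\varphi$ of continuous functions on $B$ for which $K\varphi$ is an immersion of $B$. It then separates all sufficiently close pairs of points. Finitely many further functions separate the remaining pairs, which form a compact set. Injective immersions of $B$ are stable under $C^1$ perturbation, so (3) gives $c>0$ with

$$|K_n\varphi(u)-K_n\varphi(u')|\ge c|u-u'|\qquad(u,u'\in B)\tag{4}$$

for all large $n$. By (4) and Lemma 1(a), the total variation distance between $K_n(u,\cdot)$ and $K_n(u',\cdot)$ lies between two fixed positive multiples of $|u-u'|$.

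An injective Borel map preserves the total variation norm. Thus (2) yields the bounds in (a) on $f_n(\mathbb R^p)$. Both $s$ and (2) extend to $\Omega_n$ by continuity, and (2) is preserved under composition. This proves (a).

On $\Omega_n$, equation (2) gives

$$(K_n\varphi)\circ s=K_n(\varphi\circ s).\tag{5}$$

The right-hand side is analytic on $\mathbb R^p$, with derivatives bounded independently of $n$ and $s$. Since $K_n\varphi$ is an analytic immersion and $s$ is continuous, $s$ is analytic in the interior of $\Omega_n$. Its derivative is invertible by (a). Differentiating (5) twice and using (4) bounds its second derivatives.

If $s$ is the identity on a ball, the analytic functions $K_n(\varphi\circ s)$ and $K_n\varphi$ agree there, and so everywhere. Then (4) and (5) give (c). $\square$

We call a bounded mechanism *rigid* if it is separating, is injective on some closed ball, and has no symmetry other than the identity.

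**Lemma 3.** *If $f$ is rigid, then for all large $n$ the model with mechanism $f_n$ is nondegenerate and has no symmetry other than the identity.*

**Proof.** Let $f$ be injective on the closed ball $U$. Choose an open ball $V$ whose closure lies in the image of the interior of $U$. The Brouwer degree of $f$ on $U$ is $\pm1$ over $V$, so $V\subset f_n(U)$ for large $n$. With Lemma 2, this gives nondegeneracy.

We next show that the powers of a nontrivial symmetry cannot all be close to the identity. This is an elementary smooth version of an observation of Newman (1931). By Lemma 2(b) and interpolation, there is $\delta>0$, independent of $n$ and less than half the radius of $V$, such that any symmetry $s$ with $\sup_V|s-\mathrm{id}|\le\delta$ satisfies $\|Ds-I\|\le1/2$ on $V$.

Suppose that $\sup_V|s^j-\mathrm{id}|\le\delta$ for all $j\ge1$. Take $u$ in the concentric ball of half the radius, and put $v=s(u)-u$. Then $s^{j+1}(u)-s^j(u)=s^j(u+v)-s^j(u)$ differs from $v$ by at most $|v|/2$. Summing gives

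$$v^\top\{s^j(u)-u\}\ge j|v|^2/2 .$$

The left-hand side is bounded in $j$, so $v=0$. By Lemma 2(c), $s$ is the identity.

If the lemma fails, we can therefore find, along a subsequence, symmetries $s_n$ for $f_n$ with $\sup_V|s_n-\mathrm{id}|>\delta$. Extend them to uniformly Lipschitz maps on $B$. Along a further subsequence they converge uniformly to a map $s$. For bounded continuous $\varphi$, (3) lets us pass to the limit in

$$K_n\varphi[s_n\{f_n(x)\}]=K_n(\varphi\circ s_n)\{f_n(x)\}.$$

Hence $s$ satisfies (2). It is injective on $f(\mathbb R^p)$ by the lower bound in Lemma 2(a). It maps $\Omega$ into $\Omega$, because it is continuous and every $K(u,\cdot)$ has support $\Omega$. Thus $s$ is a symmetry for $f$ with $\sup_V|s-\mathrm{id}|\ge\delta$, which contradicts rigidity. $\square$

**Lemma 4.** *If $\mathcal G$ has a cycle cover, the maps $F$ for which $F\circ\tanh$ is rigid are dense in $\mathcal C^r_{\mathcal G}$.*

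**Proof.** Polynomial maps are dense in $\mathcal C^r_{\mathcal G}$. After adding a small multiple of $x_{\tau(i)}$ to each $F_i$, we may start from a polynomial $F$ whose Jacobian determinant is not identically zero.

Let $Z$ be the image under $F$ of the boundary of the cube and of the critical points in the cube. By Sard's theorem it is a compact null set. Near any $y_0\in F\{(-1,1)^p\}\setminus Z$, the preimages of $y$ in the cube are given by finitely many analytic local diffeomorphisms $\gamma_1(y),\ldots,\gamma_L(y)$. By moving $y_0$ slightly we can ensure that, for all $b$ and $i$, the components $\gamma_{b,i}$ and $\gamma_{1,i}$ either coincide near $y_0$ or differ at $y_0$. Let $I_b$ be the set of $i$ for which they coincide, and put $a=\gamma_1(y_0)$. For $b\neq1$, $I_b$ is a proper subset of $\{1,\ldots,p\}$.

*Step 1: making the mechanism separating.* Define

$$\alpha_i(t)=t+\epsilon\,(t-a_i)_+^{r+1}\zeta_i(t).$$

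Here $\zeta_i$ is smooth and equals one near $a_i$. Its support lies in $(-1,1)$ and avoids every $\gamma_{b,i}(y_0)$ different from $a_i$. For small $\epsilon>0$, the componentwise map $\alpha$ is a $C^r$ diffeomorphism of the cube. The map $F^*=F\circ\alpha^{-1}$ belongs to $\mathcal C^r_{\mathcal G}$ and tends to $F$ as $\epsilon\to0$.

Suppose that $m$ has an analytic density and that its image under $F^*\circ\tanh$ vanishes. Let $\mu$ be the density of $mT_{\tanh}$, which is analytic on the open cube. For $y$ near $y_0$,

$$\sum_{b=1}^L\mu[\alpha\{\gamma_b(y)\}]\,\det D\alpha\{\gamma_b(y)\}\,|\det D\gamma_b(y)|=0 .\tag{6}$$

For $I\subset\{1,\ldots,p\}$, let $\alpha^I$ be the polynomial map with components $x_i+\epsilon(x_i-a_i)^{r+1}$ for $i\in I$ and $x_i$ otherwise. Put $\mu^I=(\mu\circ\alpha^I)\det D\alpha^I$. Every small ball around $y_0$ has a nonempty open subset on which $\gamma_{1,i}(y)-a_i$ is positive for $i\in I$ and negative for $i\notin I$. On that subset, (6) reads

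$$\sum_{b=1}^L\mu^{I\cap I_b}\{\gamma_b(y)\}\,|\det D\gamma_b(y)|=0 .\tag{7}$$

All terms of (7) are analytic, so it holds on the whole ball. Multiply it by $(-1)^{|I|}$ and sum over $I$. The terms with $b\ne1$ cancel, because $I_b$ is a proper subset. We obtain $\sum_I(-1)^{|I|}\mu^I=0$ near $a$.

For a multi-index $j$, this alternating sum sends the monomial $(x-a)^j$ to

$$(-\epsilon)^p\prod_{i=1}^p(j_i+r+1)(x_i-a_i)^{j_i+r}$$

plus terms of higher degree. The lowest nonzero homogeneous part of the Taylor series of $\mu$ at $a$ would therefore survive. Hence $\mu=0$ and $m=0$, so $F^*\circ\tanh$ is separating.

*Step 2: marking the range.* Enlarge $Z$ to a compact null set $Z^*$ by adding the images under $F$ of the sections $\{x_i=a_i\}$ of the cube. If $m$ has a positive analytic density, its image under $F^*\circ\tanh$ has a positive smooth density near every point of the range outside $Z^*$. Choose an open box $W$ in that part of the range, with centre $w$.

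For $j\ge j_0$, with $j_0$ large, the intervals

$$J_{ij}=(w_i+j^{-1},\,w_i+j^{-1}+2^{-j})$$

have disjoint closures contained in the $i$th side of $W$. Choose integers $n_{ij}>r$ that are all distinct. Choose $\chi_{ij}\in C^{n_{ij}}(\mathbb R)$ that vanishes outside $J_{ij}$ and is not of class $C^{n_{ij}+1}$ on any subinterval of $J_{ij}$. A smooth bump times an iterated integral of a continuous nowhere differentiable function will do. Scale these functions so that the sum of their $C^r$ norms is small.

Then $\beta_i(t)=t+\sum_j\chi_{ij}(t)$ is a $C^r$ diffeomorphism that maps each $J_{ij}$ onto itself. The map $\beta\circ F^*$ belongs to $\mathcal C^r_{\mathcal G}$ and is as close to $F^*$ as we wish. Put $f=\beta\circ F^*\circ\tanh$. This mechanism is separating and injective on some ball, and its range contains $W$.

Let $Z^{**}$ be the union of $\beta(Z^*)$ and the hyperplanes on which some $y_i$ equals $w_i$ or an endpoint of some $J_{ij}$. It is closed and null. For $y\in\Omega\setminus Z^{**}$ define

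$$n(y)=\min\{n_{ij}:y_i\in J_{ij}\},\qquad\min\emptyset=\infty .$$

If $m$ has a positive analytic density, then near such a point $mT_f$ has density

$$q\{\beta^{-1}(y)\}\prod_i(\beta_i^{-1})'(y_i),$$

with $q$ smooth and positive. This density is of class $C^{n(y)-1}$ near $y$.

If $n(y)=n_{ij}$ is finite, the density is not of class $C^{n(y)}$ on any neighbourhood of $y$. Otherwise, restriction to a line in the $i$th direction would show that $\beta_i^{-1}$ solves a first-order differential equation with a $C^{n_{ij}}$ right-hand side. Then $\beta_i$ would be of class $C^{n_{ij}+1}$ on a subinterval of $J_{ij}$. So $n(y)$ can be read off from $mT_f$, whichever $m$ is used.

*Step 3: excluding symmetries.* Let $s$ be a symmetry for $f$. By Lemma 2, applied to the constant sequence, it is injective on $\Omega$ and is an analytic diffeomorphism from $W$ onto $s(W)$. Fix $u\in W$. Both $K(u,\cdot)$ and $K\{s(u),\cdot\}$ are images under $f$ of measures with positive analytic densities, and $s$ carries the first to the second. Hence $n\{s(y)\}=n(y)$ for all $y\in W$ outside the null set $Z^{**}\cup s^{-1}(Z^{**})$.

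Fix $i$, and consider $y\in W$ with $y_i\in J_{ij}$ and $y_{i'}<w_{i'}$ for all $i'\neq i$. For almost all such $y$ we have $n\{s(y)\}=n_{ij}$, and so $s_i(y)\in J_{ij}$. By continuity,

$$|s_i(y)-y_i|\le2^{-j}\quad\text{when }y_i=w_i+j^{-1}.$$

As a function of $y_i$, the analytic function $s_i(y)-y_i$ therefore vanishes to infinite order at $w_i$. It follows that it vanishes on an open subset of $W$, and hence on $W$. This holds for every $i$, so Lemma 2(c) shows that $s$ is the identity. $\square$

### Proof of Theorem 1

*The noise in case (i).* By Lemma 1(c), $P$ is injective on bounded continuous functions. So is $Q$, since $Q^l=P^k$. Let $\nu_x$ and $\nu'_x$ be the Fourier transforms of the compactly supported laws $P^{k-1}T_f(x,\cdot)$ and $Q^{l-1}T_g(x,\cdot)$. They are entire functions of exponential type.

For each $z\in\mathbb C^p$ we have $\nu_x(z)=P^{k-1}(e^{iz^\top f})(x)$, which by injectivity is nonzero for some $x$. Thus the functions $\nu_x$ have no common zero. The same argument applies to the $\nu'_x$.

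Equivalence gives $\nu_x\hat\rho=\nu'_x\hat\rho'$ on $\mathbb R^p$, where hats denote characteristic functions. These do not vanish near the origin. Hence $\nu_x\nu'_{x'}=\nu_{x'}\nu'_x$ holds there, and so on $\mathbb C^p$. Since neither family has a common zero, $\nu'_x=\omega\nu_x$ for a single entire function $\omega$ without zeros, and $\omega(0)=1$.

On each complex line through the origin, $\omega$ is an entire quotient of functions of exponential type, so it has order at most one. By Hadamard's factorization theorem, $\log\omega$ is linear on each such line. Its power series therefore has only a linear term, and $\omega(z)=e^{ib^\top z}$. The vector $b$ is real, because $\omega(-\xi)$ is the conjugate of $\omega(\xi)$ for real $\xi$. Consequently $\hat\rho=\omega\hat\rho'$, and after a shift $\rho'=\rho$.

*The noise in case (ii).* This step treats the two models alike, so suppose that $\sigma'<\sigma$. By stability, $P$ maps a function bounded by $e^{a\|x\|}$ to one bounded by a multiple of $e^{\theta a\|x\|}$, for every $a>0$. The Foster–Lyapunov criterion and positivity of the transition density show that $R$ has a unique invariant law $\pi$. This law has a positive density and all exponential moments. By uniqueness it is invariant under both $P$ and $Q$.

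Let $\lambda\ne0$ be the given eigenvalue, and let $\mathcal E$ be the space of continuous solutions of $R\varphi=\lambda\varphi$ with at most exponential growth. Iterating the growth bound shows that $\mathcal E\subset L^2(e^{-\|x\|}dx)$. On that Hilbert space, the squared Hilbert–Schmidt norm of $P$ is

$$\iint\rho\{y-f(x)\}^2e^{\|y\|-\|x\|}\,dy\,dx\le C\int e^{\|f(x)\|-\|x\|}\,dx<\infty .$$

So $\mathcal E$ has finite dimension. Both $P$ and $Q$ preserve $\mathcal E$, since they commute with $R$ and preserve exponential growth. From $P^k=Q^k$ we get

$$|\det(P|_{\mathcal E})|=|\det(Q|_{\mathcal E})|\neq0 .\tag{8}$$

Write $G=HG'$, where $H$ adds Gaussian noise with variance $\sigma^2-\sigma'^2$ in each component. Cancelling $G'$ in $\pi P=\pi Q$ gives $\pi T_fH=\pi T_g$. For $\varphi\in\mathcal E$ and $\psi=G'\varphi$ we have $Q\varphi=T_g\psi$ and $P\varphi=T_fH\psi$. Therefore

$$\int|Q\varphi|^2d\pi-\int|P\varphi|^2d\pi=\int\big(T_fH|\psi|^2-|T_fH\psi|^2\big)\,d\pi\ge0 .$$

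The integrand is the variance of $\psi$ under a nonsingular Gaussian law. It is positive if $\varphi$, and hence $\psi$, is nonconstant.

Take a basis of $\mathcal E$ that is orthonormal in $L^2(\pi)$. The Gram matrices of its images under $Q$ and $P$ are positive definite, and their difference is positive semidefinite and nonzero. The first thus has a strictly larger determinant, contradicting (8). Hence $\sigma'=\sigma$.

*The mechanism.* We now have $G'=G$. Cancelling $G$ in $P^k=Q^l$ gives $P^{k-1}T_f=Q^{l-1}T_g$, so $K=(GT_g)^l$. It follows that

$$T_fK=RT_f,\qquad T_gK=RT_g .\tag{9}$$

The law $K\{g(x),\cdot\}$ has support $\Omega$, while the support of $R(x,\cdot)T_g$ is the closure of $g(\mathbb R^p)$. So $g$ takes its values in $\Omega$.

If $f(x)=f(x')$, then $R(x,\cdot)=R(x',\cdot)$. The converse follows from (9) and nondegeneracy. Both statements hold for $g$ as well. Hence $g=s\circ f$ for an injective map $s:f(\mathbb R^p)\to\Omega$. This map is continuous on the image under $f$ of each compact set, so it is Borel. By (9),

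$$T_fT_sK=RT_fT_s=T_fKT_s,\tag{10}$$

which is (2).

Finally, if $s$ is the identity, then $P^k=P^l$. By Lemma 1(c), $P^{|k-l|}$ is then the identity kernel. Every positive power of $P$ has a density, so $k=l$. $\square$

### Proof of Theorem 2

Consider the set of $F\in\mathcal C^r_{\mathcal G}$ whose model is nondegenerate and has no symmetry other than the identity, and take its interior for the supremum norm. By Lemma 3, this interior contains every $F$ for which $F\circ\tanh$ is rigid. By Lemma 4, it is dense in the $C^r$ norm. Theorem 1(i) applies to each of its elements. $\square$

### Proof of Theorem 3

For a Euclidean isometry $s$, the kernels $T_s$ and $G$ commute. Under the stated conditions we therefore have $Q=PT_s=T_sP$, and so $Q^k=P^k$. For the converse, suppose that the models are equivalent.

*The linear parts.* Given $X_0=x$, the vector $X_k$ differs from $A^kx+\sum_{j=1}^kA^{k-j}N_j$ by a uniformly bounded amount. Its moment generating function $M_x$ thus satisfies

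$$\log M_x(\xi)=\xi^\top A^kx+\tfrac12\xi^\top\Gamma\xi+O(|\xi|),\qquad\Gamma=\sigma^2\sum_{j=0}^{k-1}A^j(A^j)^\top,$$

uniformly in $x$. Hence $A^k=A'^l$, and both models have the same $\Gamma$. The matrix $\Sigma=\sum_{n\ge0}A^{kn}\Gamma(A^{kn})^\top$ then satisfies

$$\Sigma-A\Sigma A^\top=\sigma^2I,\qquad\Sigma-A'\Sigma A'^\top=\sigma'^2I .$$

Both $A$ and $A'$ commute with $A^k$, which has distinct eigenvalues. They are therefore simultaneously diagonalizable. Apply the commuting maps $S\mapsto S-ASA^\top$ and $S\mapsto S-A'SA'^\top$ to $\Sigma$ in both orders. With $c=\sigma'^2/\sigma^2$, the result is

$$A'A'^\top=cAA^\top+(1-c)I .\tag{11}$$

Evaluate (11) at a common eigenvector of $A^\top$ and $A'^\top$, with eigenvalues $\lambda$ and $\lambda'$. For $t=|\lambda|^2\in(0,1)$ this gives

$$t^{k/l}=|\lambda'|^2=ct+1-c .\tag{12}$$

Suppose that $k\ne l$. Then $c\neq1$. The function $t^{k/l}$ is strictly convex or strictly concave, so (12) has at most one solution besides $t=1$. All eigenvalues of $A$ thus have the same squared modulus $t$.

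Let $e^{v_1},\ldots,e^{v_p}$ be the eigenvalues of $AA^\top$, so that the $v_i$ have mean $\log t$. Taking determinants in (11) gives

$$p^{-1}\sum_i\log(ce^{v_i}+1-c)=\log(ct+1-c).$$

The function $\log(ce^v+1-c)$ is strictly convex or strictly concave on its domain, so all $v_i$ are equal. Then $A$ is a multiple of an orthogonal matrix, which we have excluded.

Hence $l=k$, and (12) gives $c=1$. By (11), $O=A^{-1}A'$ is orthogonal. It commutes with $A$ and satisfies $O^k=I$.

*The nonlinear parts.* Fix $x$, $x'$ and $\xi$, and put $\delta=f(x')-f(x)$. Starting at $x'$ instead of $x$ amounts to adding $\delta$ to $N_1$. Write $M_{x'}$ with the corresponding likelihood ratio, and then translate each $N_j$ by $t\sigma^2(A^{k-j})^\top\xi$. For $t\geq1$ this yields

$$\frac{M_{x'}(t\xi)}{M_x(t\xi)}=\exp\Big(t\xi^\top A^{k-1}\delta-\frac{|\delta|^2}{2\sigma^2}\Big)\,\frac{E\{w_t\exp(\delta^\top N_1/\sigma^2)\}}{E(w_t)},$$

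where the random weight $w_t$ comes from the bounded terms and lies in $[e^{-Ct},e^{Ct}]$.

Under the law weighted by $w_t$, the probability that $|N_1|>v$ is at most a constant times $\exp\{2Ct-v^2/(4\sigma^2)\}$. The logarithm of the last ratio is therefore $O(t^{1/2})$. Taking logarithms, dividing by $t$ and letting $t\to\infty$, we see that $R$ determines $A^{k-1}\{f(x')-f(x)\}$.

The same calculation applies to $g$, and $A'^{k-1}=A^{k-1}O^{-1}$. Thus $g=s\circ f$ for an isometry $s(y)=Oy+b$.

*The isometry.* By Brouwer's fixed point theorem, $f$ is onto. The derivation of (9) and (10) therefore gives $T_sK=KT_s$. Since $KG=GR$ and $T_s$ commutes with $G$, we get $GT_sR=GRT_s$. The kernel $G$ is injective on bounded continuous functions, so $T_sR=RT_s$. It follows that $s$ preserves the unique invariant law of $R$. In particular, if $s$ is a translation, then it is the identity.

The mechanism $s^{-1}\circ f\circ s$ also has recorded kernel $R$, and its linear part is $A$. Applying what we have just proved to this mechanism shows that it equals $f$. Finally, $s^k$ is a translation that preserves a probability law, so $s^k=\mathrm{id}$. $\square$

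### Proof of Proposition 1

Give $\Theta$ the topology of locally uniform convergence of mechanisms and weak convergence of noise laws. The models with a fixed rate form a compact set, on which $R_\vartheta\psi_j$ depends continuously on $\vartheta$ in the locally uniform sense. Edges persist under small perturbations, so $\kappa$ is lower semicontinuous. A minimizer therefore exists.

At the true model $\vartheta_0$, each sum over $t$ in $\Delta_n$ is a martingale with increments bounded by two. Azuma's inequality, a union bound over $j\le n$ and the Borel–Cantelli lemma give $\Delta_n(\vartheta_0)=O(n^{-1/3})$ almost surely. Since $\kappa$ takes integer values, $\kappa(\hat\vartheta_n)\le\kappa(\vartheta_0)$ for large $n$, and $\Delta_n(\hat\vartheta_n)\to0$. In particular, the estimates eventually stay in a compact set.

The recorded chain satisfies Doeblin's condition, because $f$ is bounded and $\rho$ is positive and continuous. Its empirical law thus converges almost surely to its invariant law $\pi$, which has a positive density. Any limit point $\vartheta$ of the estimates consequently satisfies

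$$\int\varphi_j\,(R_\vartheta\psi_j-R\psi_j)\,d\pi=0\qquad(j\geq1).$$

Hence $R_\vartheta=R$. Theorem 1(i) and the zero means give $\vartheta=\vartheta_0$.

The estimates therefore converge to $\vartheta_0$. Eventually the rate is correct and the estimated graph contains the true one. The inequality $\kappa(\hat\vartheta_n)\le\kappa(\vartheta_0)$ then excludes any further edge. $\square$

## References

Danks, D. and Plis, S. (2013). Learning causal structure from undersampled time series. *NIPS Workshop on Causality*.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50, 303–323.

Gong, M., Zhang, K., Schölkopf, B., Tao, D. and Geiger, P. (2015). Discovering temporal causal relations from subsampled data. *International Conference on Machine Learning*.

Hansen, L. P. and Sargent, T. J. (1983). The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51, 377–387.

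Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 767–804.

Hoyer, P. O., Janzing, D., Mooij, J. M., Peters, J. and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems* 21.

Hyttinen, A., Plis, S., Järvisalo, M., Eberhardt, F. and Danks, D. (2016). Causal discovery from subsampled time series data by constraint optimization. *International Conference on Probabilistic Graphical Models*.

Liu, M., Sun, X., Hu, L. and Wang, Y. (2023). Causal discovery from subsampled time series with proxy variables. *Advances in Neural Information Processing Systems* 36.

Newman, M. H. A. (1931). A theorem on periodic transformations of spaces. *Quarterly Journal of Mathematics* 2, 1–8.

Palm, F. C. and Nijman, T. E. (1984). Missing observations in the dynamic regression model. *Econometrica* 52, 1415–1435.

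Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219–228.

Peters, J., Janzing, D. and Schölkopf, B. (2013). Causal inference on time series using restricted structural equation models. *Advances in Neural Information Processing Systems* 26.

Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. *Journal of Econometrics* 1, 351–362.

Plis, S., Danks, D., Freeman, C. and Calhoun, V. (2015). Rate-agnostic (causal) structure learning. *Advances in Neural Information Processing Systems* 28.

Tank, A., Fox, E. B. and Shojaie, A. (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika* 106, 433–452.
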